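# A Counting Proof that Convex Functions Cannot Be Optimized from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of a theorem of Balkanski and Singer: there is a PAC-learnable class of convex functions $f:[0,1]^n\to[0,1]$ that cannot be minimized with error below $1/2-o(1)$ from polynomially many samples, whatever their distribution. Our hard functions are indexed by a face of the cube and a vertex of that face. Samples reveal only the face, and the theorem follows because there are $4^n$ such pairs but only $3^n$ faces. The proof uses no concentration inequality and no outside result. It also yields the right exponent: for $(\log n)/n\le\epsilon\le 1/10$, reaching error $1/2-\epsilon$ takes $2^{\Theta(\epsilon n)}$ samples.

**Keywords:** Optimization from samples, convex functions, PAC learning, counting arguments

## 1. Introduction

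In this paper we revisit the limits of minimizing a convex function that is known only through data. A manufacturer, for instance, may have recorded the cost of running a process under many settings, and must now pick one setting without further experiments. The usual remedy is to fit a model to the records and minimize the model. Learning theory certifies the model on typical records, but a minimizer need not be typical. We start with a small example of this problem, from which our construction grows.

### 1.1. An accurate surrogate can miss the minimizer

Let $n$ be even, let $b\in\{0,1\}$ be unknown, and consider on $[0,1]^n$ the convex functions

$$g(\mathbf x)=\max_{i\le n/2}x_i,\qquad f(\mathbf x)=\max\Big(g(\mathbf x),\ \tfrac12|x_n-b|\Big).$$

A uniformly random point has $g(\mathbf x)\ge 1/2$, and hence $f(\mathbf x)=g(\mathbf x)$, except with probability $2^{-n/2}$. So $g$ is an almost perfect surrogate for $f$. However, $g$ vanishes on a whole face of the cube, and on that face $f$ takes every value from $0$ to $1/2$.

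The example has two weaknesses. A distribution supported on the face can reveal $b$, and an algorithm can halve its error by choosing $x_n=1/2$. We will remove both by making the face unknown and by hiding a whole vertex in place of one bit.

### 1.2. The model

The *error* of a point $\mathbf x\in[0,1]^n$ on $f$ is $f(\mathbf x)-\min f$.

**Definition 1** *An algorithm for optimizing a class $\mathcal F$ from $m$ samples over a distribution $\mathcal D$ receives $(\mathbf x_j,f(\mathbf x_j))_{j=1}^m$, where $f\in\mathcal F$ is unknown and the $\mathbf x_j$ are i.i.d. from $\mathcal D$, and returns a point $\tilde{\mathbf x}\in[0,1]^n$.*

The algorithm may be randomized, may know $\mathcal F$ and $\mathcal D$, and has unlimited time. The distribution may be tailored to $\mathcal F$, but it does not depend on $f$. Balkanski and Singer (2017) showed that convexity and learnability together give no nontrivial guarantee in this model. Our question concerns the reason.

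<p align="center"><i>Does this impossibility follow from counting alone?</i></p>

### 1.3. Main result

We show that it does, by proving their theorem in the following quantitative form.

**Theorem** *For all sufficiently large $n$, there is a class $\mathcal F$ of convex functions $f:[0,1]^n\to[0,1]$ with two properties.*

1. *$\mathcal F$ is $(\epsilon,\delta)$-PAC learnable from $\lceil (n\ln4+\ln(1/\delta))/\epsilon\rceil$ samples.*
2. *For every distribution $\mathcal D$ and every algorithm using $m$ samples, some $f\in\mathcal F$ satisfies*
$$\mathbb P\Big[f(\tilde{\mathbf x})-\min f<\tfrac12-n^{-1/3}\Big]\le m\,2^{-n^{1/3}}+2^{-\Omega(n)}.$$

For $m=\mathrm{poly}(n)$, and even for $m\le 2^{n^{1/3}/2}$, this probability is smaller than every inverse polynomial. The constant $1/2$ is optimal. Section 2 proves the lower bound and Section 3 proves learnability. Section 4, which the theorem does not need, determines the exponent of the sample complexity.

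### 1.4. Technical overview

Each hard function is the maximum of two terms, both built from the deviations $|x_i-v_i|$ of $\mathbf x$ from a vertex $\mathbf v$. The first is the largest deviation on a set $S$ of coordinates. It depends only on the face obtained by fixing those coordinates. The second is the average of the $\ell$ largest deviations, lowered by $t/\ell$.

The first term dominates as soon as $S$ contains one of the $t$ largest deviations, which fails for only a $2^{-t}$ fraction of the sets $S$. So the algorithm typically sees nothing but the face. The second term forces a good solution to determine $\mathbf v$ up to fewer than $\ell$ bits. There are too few faces for this to happen often.

### 1.5. Related work

**The original proof.** Optimization from samples was introduced for submodular functions by Balkanski, Rubinstein and Singer (2017); see Qian et al. (2026) for a recent account. For convex functions, Balkanski and Singer (2017) take the maximum of two affine functions defined by a partition of the coordinates into four parts. They draw a random collection of $n$ partitions and verify three conditions on it with the Hoeffding and Chernoff bounds. Their learner combines classification, regression and a search over labelings, and is analyzed through VC-dimension and Rademacher complexity.

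We keep their idea of hiding a lowered term under a visible one, and their division of the argument into indistinguishability and gap. We need neither the random collection nor its balance condition, and none of the tools just listed. We do not reprove their secondary results on strongly convex and Lipschitz functions, or on efficiently learning an approximately convex variant.

**Parallel convex optimization.** A sample is a single round of parallel queries. Lower bounds on the number of rounds go back to Nemirovski (1994), and were developed by Balkanski and Singer (2018), Diakonikolas and Guzmán (2019) and Bubeck et al. (2019), among others. They are built on maxima of shifted random linear functions.

Specializing that method to two pieces already shortens the 2017 lower bound, and it is the simplest earlier route we know. One applies Hoeffding's inequality to both pieces at the samples, passes to a run that is independent of the hidden piece, and applies the inequality again at the output. This loses a term of order $\sqrt{(\log m)/n}$ from $1/2$. With our functions nothing has to concentrate, and the loss can be made $O((\log m)/n)$.

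**Standard ingredients.** Maxima of coordinate functions appear in sequential lower bounds on the cube (Braun et al., 2017; Chakrabarti et al., 2020). That few elements exceed the maximum of a random subset is the simplest case of a familiar sampling principle (see Clarkson, 1995). Section 3 is the Occam argument for finite classes (Blumer et al., 1987), which also applies to the original class.

## 2. Impossibility by counting

Section 2.1 reduces the lower bound to two counts. Section 2.2 defines the functions and carries out both counts.

### 2.1. A counting lemma

**Lemma 2** *Suppose a list of $N$ functions is divided into $K$ groups, each with its own reference function, and that the following hold at every point $\mathbf x$.*

1. ***Indistinguishability.*** *At most $pN$ of the functions differ at $\mathbf x$ from their group's reference function.*
2. ***Gap.*** *In each group, $\mathbf x$ has error less than $\alpha$ on at most $L$ functions.*

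*Then for every distribution and every algorithm using $m$ samples, there is a function in the list on which the algorithm has error less than $\alpha$ with probability at most $mp+KL/N$.*

**Proof** Fix the $m$ sample points and the algorithm's coins, and say that the algorithm succeeds if its error is less than $\alpha$. Set aside the functions that differ from their reference function at some sample point. There are at most $mpN$ of them. Within a group, all remaining functions produce the same labels and hence the same output, which succeeds on at most $L$ of them. So the algorithm succeeds on at most $mpN+KL$ functions.

Now take the expectation over the points and coins, whose distribution is the same for all functions. The $N$ success probabilities sum to at most $mpN+KL$, so one of them is at most $mp+KL/N$. ■

### 2.2. The hard functions

**The functions.** Fix integers $0\le t\le \ell\le n$ with $\ell\ge1$. For $S\subseteq[n]=\{1,\dots,n\}$ and $\mathbf v\in\{0,1\}^n$, let

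$$g_{S,\mathbf v}(\mathbf x)=\max_{i\in S}|x_i-v_i|,\qquad h_{\mathbf v}(\mathbf x)=\max_{I\subseteq[n],\,|I|=\ell}\ \frac1\ell\sum_{i\in I}|x_i-v_i|,$$

where $g_{\emptyset,\mathbf v}=0$, and define

$$f_{S,\mathbf v}(\mathbf x)=\max\Big(g_{S,\mathbf v}(\mathbf x),\ h_{\mathbf v}(\mathbf x)-\frac t\ell\Big).$$

As a maximum of convex functions, $f_{S,\mathbf v}$ is convex. It takes values in $[0,1]$ and vanishes at $\mathbf v$, so its value at a point equals the error of that point. Let $\mathcal F_{t,\ell}$ be the list of these $N=4^n$ functions, one for each pair $(S,\mathbf v)$.

**The groups.** Group the pairs by the face $\{\mathbf x\in[0,1]^n: x_i=v_i\text{ for all }i\in S\}$. In a face, each coordinate is $0$, $1$ or free, so there are $K=3^n$ groups. The pairs in a group share the set $S$ and the function $g_{S,\mathbf v}$, which we take as the reference function.

**Indistinguishability and gap.** The next two lemmas verify the conditions of Lemma 2.

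**Lemma 3** *For every $\mathbf x$ and $\mathbf v$, at most a $2^{-t}$ fraction of the sets $S$ have $f_{S,\mathbf v}(\mathbf x)\ne g_{S,\mathbf v}(\mathbf x)$.*

**Proof** Let $T$ consist of $t$ coordinates with the largest deviations $|x_i-v_i|$, breaking ties by index. Exactly a $2^{-t}$ fraction of the sets $S$ miss $T$. If $S$ meets $T$, then every deviation outside $T$ is at most $g_{S,\mathbf v}(\mathbf x)$, while those in $T$ sum to at most $t$. Any $\ell$ deviations therefore sum to at most $\ell\, g_{S,\mathbf v}(\mathbf x)+t$. This says that $h_{\mathbf v}(\mathbf x)-t/\ell\le g_{S,\mathbf v}(\mathbf x)$. ■

**Lemma 4** *For every $\mathbf x$ and $S$, at most $L=\sum_{j<\ell}\binom nj$ vertices $\mathbf v$ have $f_{S,\mathbf v}(\mathbf x)<1/2-t/\ell$.*

**Proof** Round $\mathbf x$ to a nearest vertex $\mathbf u$. Wherever $v_i\neq u_i$ we have $|x_i-v_i|\ge1/2$. If there are at least $\ell$ such coordinates, then $h_{\mathbf v}(\mathbf x)\ge1/2$ and so $f_{S,\mathbf v}(\mathbf x)\ge 1/2-t/\ell$. Exactly $L$ vertices differ from $\mathbf u$ in fewer than $\ell$ coordinates. ■

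**The lower bound and its tightness.** Lemma 2 with $p=2^{-t}$ and $\alpha=1/2-t/\ell$ now gives the following.

**Theorem 5** *For every distribution and every algorithm using $m$ samples, some $f\in\mathcal F_{t,\ell}$ satisfies*

$$\mathbb P\Big[f(\tilde{\mathbf x})-\min f<\frac12-\frac t\ell\Big]\le m\,2^{-t}+\Big(\frac34\Big)^n\sum_{j<\ell}\binom nj .$$

For part 2 of the main theorem, take $\mathcal F=\mathcal F_{t,\ell}$ with $t=\lceil n^{1/3}\rceil$ and $\ell=t^2$. Then $t/\ell\le n^{-1/3}$, and the sum is at most $n^\ell=2^{o(n)}$.

The constant $1/2$ cannot be raised, as Balkanski and Singer (2017) observed.

**Proposition 6** *The center of the cube has error at most $1/2$ on every convex $f:[0,1]^n\to[0,1]$.*

**Proof** For every $\mathbf x$, the center is the midpoint of $\mathbf x$ and $\mathbf 1-\mathbf x$. Its value is thus at most $(f(\mathbf x)+1)/2\le f(\mathbf x)+1/2$. ■

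## 3. Learnability of the class

We use the same notion of learning as Balkanski and Singer (2017).

**Definition 7** *A class $\mathcal F$ is $(\epsilon,\delta)$-PAC learnable from $m$ samples if some learner has the following guarantee for every $f\in\mathcal F$ and every $\mathcal D$. From $m$ i.i.d. samples of $f$, with probability at least $1-\delta$, it produces $\tilde f$ with $\mathbb E_{\mathbf x\sim\mathcal D}|\tilde f(\mathbf x)-f(\mathbf x)|\le\epsilon$.*

**Theorem 8** *For all $\epsilon,\delta\in(0,1)$, the class $\mathcal F_{t,\ell}$ is $(\epsilon,\delta)$-PAC learnable from any number $m\ge(n\ln4+\ln(1/\delta))/\epsilon$ of samples.*

**Proof** Return any $\tilde f\in\mathcal F_{t,\ell}$ that agrees with all the samples; $f$ itself is one. A function that differs from $f$ on a set of $\mathcal D$-measure more than $\epsilon$ agrees with all the samples with probability at most $(1-\epsilon)^m\le\delta4^{-n}$. There are at most $4^n$ functions, so with probability at least $1-\delta$, $\tilde f$ differs from $f$ on a set of measure at most $\epsilon$. Since $|\tilde f-f|\le1$, the expected loss is then at most $\epsilon$. ■

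This completes the proof of the main theorem. Like the original learner for exactly convex functions, this one uses exhaustive search, and we make no claim about its running time.

## 4. The exponent of the sample complexity

A second choice of parameters in Theorem 5 gives a bound that is exponential in $n$.

**Corollary 9** *For every $\epsilon\in(0,1/2)$ there are $t,\ell$ such that, over any distribution, any algorithm using $m$ samples has error less than $1/2-\epsilon$ on some $f\in\mathcal F_{t,\ell}$ with probability at most $2m\,2^{-\epsilon n/25}+0.9^n$.*

**Proof** Take $\ell=\lceil n/25\rceil$ and $t=\lfloor\epsilon n/25\rfloor$, so that $t/\ell\le\epsilon$. Since $15<(9/8)^{25}$,

$$\sum_{j<\ell}\binom nj\le15^{n/25}\sum_{j=0}^n\binom nj15^{-j}\le\Big(\frac98\cdot\frac{16}{15}\Big)^n=\Big(\frac65\Big)^n .$$

Substitute this into Theorem 5. ■

A matching algorithm exists for all bounded convex functions.

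**Proposition 10** *For every $r\in[n]$ there is a set $Q$ of at most $r\,3^{\lceil n/r\rceil}$ points such that, for every convex $f:[0,1]^n\to[0,1]$, the values of $f$ on $Q$ determine a point of error at most $\frac12-\frac1{8r+2}$.*

**Proof** Rescale the domain to $[-1,1]^n$ and split $[n]$ into $r$ blocks of size at most $\lceil n/r\rceil$. Write $\mathbf z_J$ for $\mathbf z$ with its coordinates outside $J$ set to zero. Let $Q$ consist of the points $\mathbf s_J/2$, where $\mathbf s\in\{-1,1\}^n$ and $J$ is a subset of a block. Let $M(\mathbf s)$ be the maximum of $f(\mathbf s_J/2)$ over such $J$. Choose $\mathbf s$ minimizing $M$ and return $\tilde{\mathbf x}=\mathbf s/(4r+1)$.

Let $\mathbf z$ be any point of the cube and let $\boldsymbol\sigma$ be its sign vector, with $\operatorname{sign}0=1$. Each $\boldsymbol\sigma_J/2$ is the midpoint of $\mathbf z$ and $\boldsymbol\sigma_J-\mathbf z\in[-1,1]^n$. Hence

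$$M(\mathbf s)\le M(\boldsymbol\sigma)\le \tfrac12\big(f(\mathbf z)+1\big)\le f(\mathbf z)+\tfrac12.$$

For each block $B$, put $\mathbf y^B=(\mathbf s-\mathbf z)_B/4$. For $i\in B$, its $i$th coordinate lies between $0$ and $s_i/2$. So $\mathbf y^B$ is a convex combination of the points $\mathbf s_J/2$ with $J\subseteq B$, and $f(\mathbf y^B)\le M(\mathbf s)$. Finally, $\tilde{\mathbf x}=(\mathbf z+4\sum_B\mathbf y^B)/(4r+1)$, so convexity gives

$$f(\tilde{\mathbf x})-f(\mathbf z)\le\frac{4r}{4r+1}\cdot\frac12=\frac12-\frac1{8r+2}.\qquad ■$$

Now let $(\log n)/n\le\epsilon\le1/10$ and $r=\lfloor1/(10\epsilon)\rfloor$. The error in Proposition 10 is then at most $1/2-\epsilon$, and $|Q|=2^{O(\epsilon n)}$. With probability at least $2/3$, a total of $\lceil|Q|\ln(3|Q|)\rceil$ uniform samples from $Q$ covers all of $Q$. Corollary 9, applied with $\epsilon/2$, gives the converse. Thus, under the best distribution, minimizing convex functions $f:[0,1]^n\to[0,1]$ to error $1/2-\epsilon$ with probability $2/3$ takes $2^{\Theta(\epsilon n)}$ samples.
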